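\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Col}{\mathsf{C}}
\newcommand{\Row}{\mathsf{R}}
\DeclareMathOperator{\tr}{tr}

\title{Deterministic Designs for Demixing Block-Sparse\\ Superpositions from an Optimal Number of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the demixing of two block-sparse vectors, each with $s$ nonzero entries, from nonlinear observations. Soltani and Hegde showed that a random design needs only $O(s)$ samples when the blocks are long. We show that longer blocks also remove the need for randomness. Suppose that the two bases are separable, and that the block length exceeds a quasi-polynomial function of the number of active blocks and the logarithm of the dimension. We construct, in deterministic polynomial time, a design with $O(s)$ rows on which their algorithm converges linearly for every signal. A second deterministic design allows stable recovery from $(4+\gamma)s$ samples for any fixed $\gamma>0$, and no design can do so from fewer than $4s$. Both follow from deterministic restricted isometries for wide low-rank matrices whose number of rows is optimal, with no logarithmic factor.
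\end{abstract}

\section{Introduction}

In \emph{nonlinear demixing}, two coefficient vectors $\theta_1,\theta_2\in\R^p$ must be estimated from
\begin{equation}\label{model}
y=g\big(X(\Phi\theta_1+\Psi\theta_2)\big)+e .
\end{equation}
Here $\Phi,\Psi$ are incoherent orthonormal bases, $X\in\R^{n\times p}$ is a design matrix, $g$ is a monotone link function and $e$ is noise. Soltani and Hegde~\cite{SH} treat components supported on $k=s/b$ blocks of length $b$. Their algorithm, \textsc{Struct-DHT}, needs $n=O(s)$ subgaussian samples once $b=\Omega(\log(p/s))$.

Two questions remain. One is the constant in $O(s)$. The other is the design itself, which comes from a union bound over exponentially many supports, and for which no efficient test is known. The usual deterministic substitute is a design with small block coherence~\cite{EKB}. By the Welch bound, that approach needs $n=\Omega(\min\{ks,p\})$, however long the blocks are. This is the \emph{square-root bottleneck}.

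In this paper, we remove the factor $k$ completely when the bases are separable and $b$ is quasi-polynomial in $k\log(p/b)$. A deterministic design with $O(s)$ rows then suffices for \textsc{Struct-DHT}. If the decoder may be slow, the exact sample complexity is $(4+o(1))s$, and it is also attained deterministically. The superposition is not block-sparse in either basis, but it has low rank when its blocks are written as the rows of a matrix. We therefore construct measurement maps for all $N\times b$ matrices of rank $r$. They have $O(rb)$ rows and small distortion, or $(1+\gamma)rb$ rows and bounded distortion.

Deterministic restricted isometries have been studied extensively. Bourgain et al.~\cite{BDFKK} first passed the bottleneck for ordinary sparsity, and K\"ummerle and Mixon~\cite{KM} recently reached order $k=m^{2/3-o(1)}$ with $m$ rows. Tensoring their matrices with $I_b$ gives $n=k^{1/2+o(1)}s$. Iverson and Miller~\cite{IM} improve on block coherence by a constant factor, in a regime where $n/p\to1$. Exhaustive search can give $n=O(s)$, but takes time exponential in $k$. For low-rank matrices, the algebraic maps of~\cite{FS} come without a stability guarantee, and Foucart~\cite{Fou} records the deterministic problem as open. He states it for square matrices, and that case remains open. The derandomizations of random matrix bounds in~\cite{OW,WLZ} concern coefficients that are given or have bounded size; ours are unknown and growing. To our knowledge, no earlier efficient deterministic construction reaches the optimal order in our range of parameters.

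Our proof borrows several ideas. Mutually unbiased bases were combined with extractors in~\cite{Ind,FHS}, and incidence bounds were used to build condensers in~\cite{Zuc}. Our Gaussian moment estimates follow~\cite{HT,Buc,Pis}. We flatten with a Hadamard matrix as in~\cite{AC} and reduce dimension in stages as in~\cite{KMN}. Explicit \emph{lists} of maps, most of which preserve any given subspace, are known; see for example~\cite{AEMM}. Our task is to merge such a list into one map that preserves every subspace, without paying for the length of the list in the oversampling ratio.

\section{Preliminaries}\label{prelim}

Logarithms are to base two, $\|\cdot\|$ is the Euclidean or spectral norm, and $x\lesssim y$ means $x=O(y)$. The \emph{size} of a matrix is the larger of its two dimensions. We reorder tensor factors freely. A vector in $\R^N\otimes\R^b$ has \emph{rank} at most $r$ if it lies in $E\otimes\R^b$ for some $r$-dimensional subspace $E\subseteq\R^N$.

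Put $N=p/b$ and $k=s/b$, with $N\ge2k$. Let $\mathcal D\subset\R^{2p}$ be the set of vectors with at most $k$ nonzero blocks in each half. Write $\theta=[\theta_1;\theta_2]\in\mathcal D$ and $\Gamma=[\Phi\ \Psi]$. As in~\cite{SH}, we assume $0<l_1\le g'\le l_2$; a decreasing link is handled by changing signs.

\begin{definition}
An orthonormal basis $\Phi$ of $\R^p=\R^N\otimes\R^b$ is \emph{separable} if its $j$th block of columns spans $\phi_j\otimes\R^b$ for a unit vector $\phi_j\in\R^N$. The \emph{incoherence} $\varepsilon$ is the supremum of $|\langle\Phi u,\Psi v\rangle|$ over unit vectors $u,v$ with at most $k$ nonzero blocks.
\end{definition}

Every Kronecker product of an $N\times N$ and a $b\times b$ orthogonal matrix is separable. This includes the identity, the Walsh--Hadamard basis in Sylvester order, and the bases used for jointly sparse multichannel signals. Our $\varepsilon$ is at most that of~\cite{SH}, where the supremum runs over all $s$-sparse vectors.

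We use five known results.
\begin{itemize}
\item[(F1)] If $M\ge4$ is a power of $4$, there are $M/2$ explicit orthonormal bases of $\R^M$ with entries $\pm M^{-1/2}$ such that vectors from different bases have inner product $\pm M^{-1/2}$~\cite{CCKS}.
\item[(F2)] Let $\ell$ be prime. Then $K$ points and $K$ lines in $\F_\ell^2$ have at most $K^2/\ell+\ell^{1/2}K$ incidences~\cite{Vinh}. They have $O(K^{22/15})$ incidences if $K\le c\,\ell^{15/11}$, for an absolute $c>0$~\cite[Theorem 3]{SdZ}.
\item[(F3)] Let $G$ be $m\times m'$ with independent $\mathcal N(0,1/m)$ entries. Each of the bounds $\|G\|\le1+\sqrt{m'/m}+u$ and, for $m'\le m$, $s_{\min}(G)\ge1-\sqrt{m'/m}-u$ fails with probability at most $\exp(-mu^2/2)$~\cite{DS}.
\item[(F4)] Evaluating polynomials over a binary field gives $T$ variables that are $q$-wise independent and uniform on $2^u$ values, on an explicit sample space of at most $(2^{u+1}T)^q$ points.
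\item[(F5)] Given $K$ vectors and $0<\zeta<1/2$, a deterministic polynomial-time algorithm finds a linear map into dimension $O(\zeta^{-2}\log K)$ that preserves their squared norms within a factor $1\pm\zeta$~\cite{EIO}.
\end{itemize}

\section{Algorithm and main theory}

We leave the recovery algorithm of~\cite{SH} unchanged. With $\mathcal P$ denoting projection onto $\mathcal D$, \textsc{Struct-DHT} is the iteration
\begin{equation}\label{dht}
t^{i+1}=\mathcal P\Big(t^i-\frac{\eta'}{n}\,\Gamma^\top X^\top\big(g(X\Gamma t^i)-y\big)\Big).
\end{equation}
The design comes from our main theorem, which we prove in Section~\ref{construction}.

\begin{theorem}\label{rank}
There is an absolute constant $C$ such that the following holds. Let $N\ge2$, $1\le r\le N$ and $b_0=2^{(\log 2N)^C}$. In each case below, a deterministic algorithm computes a matrix $A$ in time polynomial in $b$, and the bound holds for all $v\in\R^N\otimes\R^b$ of rank at most $r$.
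\begin{itemize}
\item[(a)] If $0<\delta\le1/2$ and $b\ge b_0$, then $A$ has at most $\delta^{-C}rb$ rows and
\[(1-\delta)\|v\|^2\le\|Av\|^2\le(1+\delta)\|v\|^2 .\]
\item[(b)] If $0<\gamma\le1$ and $b\ge C_\gamma b_0$, where $C_\gamma$ depends only on $\gamma$, then $A$ has at most $(1+\gamma)rb$ rows and
\[C^{-1}\gamma^{3/2}\|v\|\le\|Av\|\le\|v\| .\]
\end{itemize}
\end{theorem}

At least $rb$ rows are necessary, since $A$ must be injective on $E\otimes\R^b$. For demixing we obtain the following.

\begin{theorem}\label{demix}
There is an absolute constant $C'$ such that the following holds. Let $\Phi,\Psi$ be separable with $\varepsilon\le1/10$, and put $b_1=2^{(\log(4k\log N))^{C'}}$.
\begin{itemize}
\item[(a)] If $b\ge b_1$, a deterministic polynomial-time algorithm computes a design with $n\le C's$ rows and the following property. If $l_2\le1.2\,l_1$ and $\eta'=2/(l_1+l_2)$, then for all $\theta,t^0\in\mathcal D$ and all $e$,
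\begin{equation}\label{conv}
\|t^i-\theta\|\le0.9^i\|t^0-\theta\|+\frac{24\|e\|}{l_1\sqrt n}.
\end{equation}
For arbitrary $l_2/l_1$, the same bound holds if \eqref{dht} is run on $g^{-1}(y)$ with the identity link and $\eta'=1$.
\item[(b)] If $0<\gamma\le1$ and $b\ge C'_\gamma b_1$, a deterministic polynomial-time algorithm computes a design with $n\le(4+\gamma)s$ rows and the following property. For all $\theta\in\mathcal D$ and all $e$, every minimizer $\widehat\theta$ of $\|g^{-1}(y)-X\Gamma t\|$ over $t\in\mathcal D$ satisfies
\[\|\widehat\theta-\theta\|\le C'\gamma^{-3/2}\frac{\|e\|}{l_1\sqrt n}.\]
\item[(c)] For every design with $n<4s$, two distinct elements of $\mathcal D$ give the same noiseless observations.
\end{itemize}
In (a) and (b), the mean square of the entries of $X$ is at most $2$.
\end{theorem}

\begin{proof}
Let $\phi_j,\psi_j\in\R^N$ be the $2N$ vectors that define the blocks. Apply (F5) to their pairwise sums and differences. This gives $A_0\in\R^{N_0\times N}$, with $6k\le N_0=O(k^2\log N)$, that preserves all their inner products within $1/(600k)$. Put $\Gamma'=(A_0\otimes I_b)\Gamma$.

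Let $\xi$ consist of at most $3k$ blocks in each half. The cross term of $\Gamma_\xi^\top\Gamma_\xi$ is a $3\times3$ array of matrices of norm at most $\varepsilon$, so $\|\Gamma_\xi^\top\Gamma_\xi-I\|\le0.3$. Passing to $\Gamma'$ changes each $b\times b$ block of this Gram matrix by at most $1/(600k)$ in norm. Hence
\begin{equation}\label{gram}
\|\Gamma_\xi'^\top\Gamma'_\xi-I\|\le0.31 .
\end{equation}
By separability, the rank of $\Gamma't$ is at most the number of nonzero blocks of $t$. We take $X=\sqrt n\,A(A_0\otimes I_b)$, with $A$ from Theorem~\ref{rank} in dimension $N_0$. In both cases below, each column of $X\Phi$ has squared norm at most $2n$, which gives the stated normalization.

(a) Use Theorem~\ref{rank}(a) with $r=6k$ and $\delta=0.01$. The rest is the standard thresholding argument~\cite{SH}. Let $\tilde t$ be the argument of $\mathcal P$ in \eqref{dht}, and let $\xi$ be the union of the block supports of $t^i$, $t^{i+1}$ and $\theta$. Optimality of the projection gives $\|t^{i+1}-\tilde t_\xi\|\le\|\theta-\tilde t_\xi\|$, so $\|t^{i+1}-\theta\|\le2\|\tilde t_\xi-\theta\|$. By the mean value theorem,
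\[
\tilde t_\xi-\theta=\big(I-n^{-1}\Gamma_\xi^\top X^\top\Delta X\Gamma_\xi\big)(t^i-\theta)+\eta'n^{-1}\Gamma_\xi^\top X^\top e,
\]
where $\Delta$ is diagonal with entries in $[10/11,12/11]$. The matrix subtracted from $I$ has eigenvalues between $\frac{10}{11}(0.99)(0.69)>0.55$ and $\frac{12}{11}(1.01)(1.31)<1.45$. Thus
\[
\|t^{i+1}-\theta\|\le0.9\|t^i-\theta\|+2.4\|e\|/(l_1\sqrt n),
\]
and \eqref{conv} follows. For a general link, write $g^{-1}(y)=X\Gamma\theta+e'$ and note that $\|e'\|\le\|e\|/l_1$.

(b) Use Theorem~\ref{rank}(b) with $r=4k$ and $\gamma/4$ in place of $\gamma$. Minimality gives $\|X\Gamma(\widehat\theta-\theta)\|\le2\|e'\|$. Since $\Gamma'(\widehat\theta-\theta)$ has rank at most $4k$, the claim follows from \eqref{gram}.

(c) Fix $2k$ blocks in each half. The vectors supported on them form a space of dimension $4s>n$, so a nonzero one lies in the kernel of $X\Gamma$. It is a difference of two elements of $\mathcal D$.
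\end{proof}

If $\E e_i^2\le\tau^2$, the noise term in \eqref{conv} has expectation $O(\tau/l_1)$. This agrees with the rate $\tau\sqrt{s/n}$ of~\cite{SH} at $n\asymp s$.

These results are asymptotic, and their constants are far too large for numerical use. We do not know whether polynomial block length suffices, or whether separability can be dropped. Reaching the threshold $b\asymp\log(p/s)$ of~\cite{SH} would solve the deterministic restricted isometry problem for ordinary sparsity. Indeed, keeping one column per block would give a restricted isometry of order $k$ with $O(k\log(N/k))$ rows.

\section{Construction of the design}\label{construction}

For a tuple $B=(B_1,\dots,B_T)$ of real matrices of equal shape, put
\[
\Col(B)=\sum_tB_t^\top B_t,\qquad \Row(B)=\sum_tB_tB_t^\top,\qquad \sigma(B)^2=\max\{\|\Col(B)\|,\|\Row(B)\|\}.
\]
Thus $\sigma(B)$ is the larger of the norms of the block column and the block row formed from $B$. We will encode the unknown subspace $E$ as a tuple. We then shorten the tuple repeatedly by fixed linear maps that nearly preserve $\Col$ and $\Row$.

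A random map can shorten a tuple (Lemma~\ref{seeds}). To avoid randomness, we let the position inside a block select the seed. A signal may concentrate on bad seeds, so we read the seed in several ways at once (Lemma~\ref{uncertainty}). Combining these readings requires matrices with near square-root cancellation (Lemmas~\ref{combine} and~\ref{cancel}). No norm estimate may lose a factor that depends on the size of the matrices, because we continue until $T$ is a constant.

In this section, to \emph{construct} matrices for a parameter $d$ means to compute rational matrices of size $d^{O(1)}$ deterministically in time $2^{(\log 2d)^{O(1)}}$. Implied constants may depend on the fixed exponents $\alpha,\eta,a$, but never on $T$ or $d$.

\subsection{Seeds}

\begin{lemma}\label{seeds}
Let $T\ge2$ and $0<\alpha\le1$. Let $q$ be an integer with $4Td\le T^{\alpha q}$, and put $Q=T^{24q}$. In time $T^{O(q^4)}$ one can list rational orthogonal $q\times q$ matrices $\omega_t(z)$, for $t\in[T]$ and $z\in[Q]$, with the following property. For any matrices $B_t$ and $M_{tt'}$ of size at most $d$, each of the bounds
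\begin{align}
\Big\|\sum_tB_t\otimes\omega_t(z)\Big\|&\le C_0T^{\alpha}\sigma(B),\label{lin}\\
\Big\|\sum_{t\ne t'}M_{tt'}\otimes\omega_t(z)^\top\omega_{t'}(z)\Big\|&\le C_0T^{1+\alpha}\max_{t\ne t'}\|M_{tt'}\|\label{quad}
\end{align}
fails for at most $Q^{1-\alpha/24}/(4T)$ seeds $z$. The same holds for \eqref{quad} with $\omega_t\omega_{t'}^\top$. The constant $C_0$ is absolute.
\end{lemma}

\begin{proof}
Normalize $\sigma(B)=\max\|M_{tt'}\|=1$. Let $Z$ be the sum in question, and put $\lambda=1$ for \eqref{lin} and $\lambda=T$ for \eqref{quad}. It suffices to show that, for a uniform seed,
\begin{equation}\label{moment}
\E\tr(Z^\top Z)^q\le d\cdot O(\lambda)^{2q}.
\end{equation}
Markov's inequality then bounds the failure probability by $dT^{-2\alpha q}\le Q^{-\alpha/24}/(4T)$.

\emph{Gaussian matrices.} First replace the $\omega_t$ by independent copies $G_t$ of a $q\times q$ matrix $G$ with $\mathcal N(0,1/q)$ entries. By (F3), $\E\tr(G^\top G)^{j}\le O(1)^q$ for $j\le2q$. Wick's formula gives
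\[
\E\tr(G_{t_1}^\top G_{t_2}\cdots G_{t_{2q-1}}^\top G_{t_{2q}})=\sum_\pi c_\pi\,\mathbf 1[t\text{ is constant on each pair of }\pi],
\]
where $\pi$ runs over the pairings of $[2q]$, $c_\pi\ge0$ and $\sum_\pi c_\pi=\E\tr(G^\top G)^q$. Fix $\pi$, and sum $B_{t_1}^\top B_{t_2}\cdots B_{t_{2q}}$ over these $t$. With one auxiliary copy of $\R^T$ for each pair, this sum is a product of $2q$ factors. Each factor is the block row or block column of $(B_t)$ or $(B_t^\top)$, tensored with an identity. So the sum has norm at most $1$, and \eqref{moment} holds in the linear case.

In the quadratic case, expand the trace. Each coefficient has absolute value at most $d$, and each Gaussian trace has nonnegative expectation. The total is therefore at most $d\,\E\tr(S^\top S)^{2q}$, where $S=\sum_tG_t$ is distributed as $\sqrt T\,G$. This gives \eqref{moment} again.

\emph{Haar matrices.} In the polar decomposition $G_t=\omega_t|G_t|$, the factor $\omega_t$ is Haar orthogonal and independent of $|G_t|$, and $\E|G_t|=\kappa I$. The second and fourth normalized trace moments of $|G|$ are $1$ and $2+1/q$, so H\"older's inequality gives $\kappa\ge3^{-1/2}$. The conditional expectation of $Z(G)$ given $\omega$ is $\kappa Z(\omega)$ in the linear case. It is $\kappa^2Z(\omega)$ in the quadratic case, because $t\ne t'$. Jensen's inequality now gives \eqref{moment} for Haar matrices.

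\emph{A short list.} There are $L\le T^{9q}$ products of at most $4q$ factors $\omega_t$ or $\omega_t^\top$. The quantity $\tr(Z^\top Z)^q$ is a sum of at most $T^{4q}$ traces of such products, with coefficients bounded by $d$. So it suffices to match the mean of each trace within $T^{-4q}$.

In the Hurwitz parametrization~\cite{DF}, a Haar matrix is a product of a random reflection and $\binom q2$ independent plane rotations with explicit angle distributions. Replace each angle by one of $T^{O(q)}$ equally likely quantiles, rounded so that its sine and cosine are rational. Draw the $T$ matrices $4q$-wise independently by (F4). This gives a list of $T^{O(q^4)}$ tuples that matches every mean within $T^{-4q}/2$.

Over this list, the centered vectors of traces lie in $[-2q,2q]^L$ and have mean zero. Select $Q$ of them, with repetition, so that each has nonpositive inner product with the sum of its predecessors. Their average has norm at most $2q\sqrt{L/Q}\le T^{-4q}/2$.
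\end{proof}

\subsection{Reading the seed in several ways}

For a word $w\in[Y]^J$, let $w|j$ be its prefix of length $j$.

\begin{lemma}\label{uncertainty}
For $0<\eta\le1/4$ there are an integer $J=J(\eta)\le C_1\log(1/\eta)$, with $C_1$ absolute, and $\nu=\nu(\eta)\in(0,1)$ such that the following holds. If $2\le Y\le Q^\nu$, one can construct (for the parameter $Q$) orthogonal projections $P_w(z)$, for $w\in[Y]^J$ and $z\in[Q]$, with $\sum_zP_w(z)=I$. For any sets $S_w\subseteq[Q]$ with $|S_w|\le Q^{1-\eta}$, there are orthogonal projections $E_u$, indexed by nonempty words of length at most $J$, such that:
\begin{itemize}
\item[(i)] $E_{w|1},\dots,E_{w|J}$ are mutually orthogonal and commute with every $P_w(z)$, and $\sum_jE_{w|j}\succeq\sum_{z\in S_w}P_w(z)$;
\item[(ii)] $\sum_{y\in[Y]}E_{uy}\preceq2I$ for every word $u$ of length less than $J$.
\end{itemize}
\end{lemma}

\begin{proof}
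Start from $\vartheta=1-\eta$, and subtract $\frac14\min\{1-\vartheta,\vartheta-\frac12\}$ repeatedly until $\vartheta\le0.51$. This takes $O(\log(1/\eta))$ steps. Append the value $0.499$, and number the sequence backwards as $\vartheta_J=1-\eta,\dots,\vartheta_1=0.499$.

\emph{Construction.} Put $\Omega_J=[Q]$. Given $\Omega_j$ with $j\ge2$, choose a prime $\ell$ with $|\Omega_j|\le\ell^2\le4|\Omega_j|$ and a map $\rho_j:\F_\ell^2\to\Omega_j$ that is at most four-to-one. Put $\Omega_{j-1}=\F_\ell^3$ and
\[
h_y(a_1,a_2,a_3)=(a_1+ya_2,\ a_3+ya_2^2),\qquad y\in[Y].
\]
Since $\ell^2\ge Q\ge Y^{1/\nu}\ge2^{1/\nu}$, a small $\nu$ makes $\ell$ odd and larger than $Y$. It also lets any fixed positive power of $Q$ absorb a factor $O(Y^2)$.

Let $M$ be the power of $4$ with $|\Omega_1|\le M<4|\Omega_1|$, and take $Y$ bases of $\R^M$ from (F1). In each basis, label the vectors by elements of $\Omega_1$, using each label at most four times. Given $w$, a vector of basis $w_1$ with label $x^{(1)}$ determines a path $x^{(j)}=\rho_jh_{w_j}(x^{(j-1)})\in\Omega_j$. Let $P_w(z)$ project onto the vectors of basis $w_1$ whose path ends at $z$.

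\emph{Bad sets.} Define sets $S_u$ for shorter words recursively. If $u$ has length $j-1\ge1$, let $S_u$ consist of the $a\in\Omega_{j-1}$ such that $\rho_jh_y(a)\in S_{uy}$ for at least two values of $y$. We claim that $|S_u|\le|\Omega_j|^{\vartheta_j}$ for every word $u$ of length $j$, and argue by downward induction.

Fix $y\ne y'$ and put $\Delta=y-y'$. The pairs $(x_1,x_2)=h_y(a)$ and $(x_1',x_2')=h_{y'}(a)$ determine $a$, and they satisfy $\Delta(x_2-x_2')=(x_1-x_1')^2$. In other words, the point $(x_1,\Delta x_2-x_1^2)$ lies on the line with slope $-2x_1'$ and intercept $\Delta x_2'+x_1'^2$. The point determines $(x_1,x_2)$, and the line determines $(x_1',x_2')$. So for $u$ of length $j-1$, the number $|S_u|$ is at most $Y^2$ times the largest number of incidences between $\lfloor4\ell^{2\vartheta_j}\rfloor$ points and as many lines.

For $j>2$, the first bound in (F2) gives
\[
|S_u|\lesssim Y^2|\Omega_{j-1}|^{\vartheta_j-\frac13\min\{1-\vartheta_j,\ \vartheta_j-\frac12\}}.
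\]
For $j=2$, the second bound gives $|S_u|\lesssim Y^2\ell^{1.496}$, whereas $|\Omega_1|^{0.499}=\ell^{1.497}$. In both cases the claim follows for small $\nu$.

\emph{Projections.} Let $E_{w|j}$ project onto the vectors of basis $w_1$ for which $j$ is the first index with $x^{(j)}\in S_{w|j}$. This depends only on $w|j$, and (i) is immediate. If $u$ is nonempty, a basis vector in the range of $E_{uy}$ has a path that avoids $S_u$. It therefore lies in that range for only one $y$, and $\sum_yE_{uy}\preceq I$. For the empty word, $\sum_yE_y$ is a sum of at most $4YM^{0.499}$ rank-one projections, onto unit vectors whose inner products are at most $M^{-1/2}$ in absolute value. Gershgorin's theorem, applied to their Gram matrix, bounds its norm by $1+4YM^{-0.001}\le2$.
\end{proof}

For a matrix-valued function $f$ on $[Q]$, write
\[
f[w]=\sum_zf(z)\otimes P_w(z).
\]
The map $f\mapsto f[w]$ preserves sums, products and transposes. In particular, $\omega_t[w]$ is orthogonal.

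Whenever we use Lemma~\ref{seeds} with Lemma~\ref{uncertainty}, we take the least $q$ that satisfies the hypotheses of both. We will always have $T\le d$, $Y\le T^{O(1)}$ and matrices of size $d^{O(1)}$. Hence $q=O(\log d/\log T)$ and $Q=d^{O(1)}$. Moreover $q\le d$ once $T$ exceeds a constant.

\subsection{Deterministic cancellation}

\begin{definition}
Orthogonal matrices $W_1,\dots,W_T$ are \emph{$\lambda$-cancelling for size $d$} if $\|\sum_tB_t\otimes W_t\|\le\lambda\max_t\|B_t\|$ for all matrices $B_t$ of size at most $d$. An exponent $a\le1$ is \emph{attainable} if, for all $2\le T\le d$, one can construct a tuple that is $O(T^a)$-cancelling for size $d$.
\end{definition}

The exponent $1$ is attainable with $W_t=1$.

\begin{lemma}\label{combine}
Let $a$ be attainable, and let $d\ge Q$ in the setting of Lemma~\ref{uncertainty}. One can construct orthogonal matrices $U_w$, for $w\in[Y]^J$, with the following property. Let each $f_w$ map $[Q]$ to matrices of a common shape and of size at most $d$. Suppose that $\|f_w(z)\|\le\Lambda$ for all $z$, and that $\|f_w(z)\|\le\tau$ outside a set $S_w$ of at most $Q^{1-\eta}$ seeds. Then
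\[
\Big\|\sum_wf_w[w]\otimes U_w\Big\|\lesssim Y^{aJ}\tau+Y^{a(J-1)}\Lambda .
\]
\end{lemma}

\begin{proof}
Construct $Y$-tuples $W^{(J)},W^{(J-1)},\dots,W^{(1)}$, in this order. Each is $\lambda$-cancelling, with $\lambda=O(Y^a)$, for size $dM$ times the product of the sizes of the earlier tuples. Put $U_w=W^{(J)}_{w_J}\otimes\cdots\otimes W^{(1)}_{w_1}$. Omitting identity factors, property (i) gives
\[
f_w[w]=f_w[w]\Big(I-\sum_jE_{w|j}\Big)+\sum_jE_{w|j}\,f_w[w]\,E_{w|j}.
\]
We treat these $J+1$ terms separately. For each, we sum over $w_J$ first, then over $w_{J-1}$, and so on. Each summation multiplies the norm bound by at most $\lambda$.

The first term has norm at most $\tau$, so it contributes at most $\lambda^J\tau$. For the term with index $j$, the summation over $w_j$ has the form $\sum_yE_{uy}K_yE_{uy}$, where $u=w|(j-1)$. This is the product of the block row $(E_{uy})_y$, the block diagonal matrix of the $K_y$, and the block column $(E_{uy})_y$. By (ii), its norm is at most $2\max_y\|K_y\|$. That summation therefore costs a factor $2$ instead of $\lambda$, and the term contributes at most $2\lambda^{J-1}\Lambda$.
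\end{proof}

The saving of one factor $Y^a$ lets an attainable exponent improve itself.

\begin{lemma}\label{cancel}
Every $a\in(1/2,1]$ is attainable.
\end{lemma}

\begin{proof}
Fix $0<\alpha\le1/4$ and $J=J(\alpha/24)$. We show that if $a\ge\frac12+2\alpha$ is attainable, then so is $a-\alpha/(4J)$. Starting from $a=1$, finitely many steps then reach $\frac12+2\alpha$, which suffices because $\alpha$ is arbitrary.

We may assume that $T$ is large. Put $Y=\lceil T^{\alpha/(2J)}\rceil$ and $T_0=\lceil T/Y^J\rceil$, so that $Y^J\lesssim T_0^\alpha$. Construct $W_1,\dots,W_{T_0}$ that are $O(T_0^a)$-cancelling for size $d^2$, and let $D$ be their size. Take $\omega$ from Lemma~\ref{seeds} with length $T_0$, exponent $\alpha$ and size $dD$. Take $U_w$ from Lemma~\ref{combine} with $\eta=\alpha/24$ and size $\max\{Q,dDq\}$. The new tuple is
\[
W_t\otimes\omega_t[w]\otimes U_w,\qquad (w,t)\in[Y]^J\times[T_0].
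\]

Let the coefficients $B_{wt}$ have size at most $d$ and norm at most $1$. Put $f_w(z)=\sum_tB_{wt}\otimes W_t\otimes\omega_t(z)$. The matrices $B_{wt}\otimes\omega_t(z)$ have size at most $d^2$, so $\|f_w(z)\|\lesssim T_0^a$ for every $z$. Applying \eqref{lin} to the matrices $B_{wt}\otimes W_t$ gives $\|f_w(z)\|\lesssim T_0^{1/2+\alpha}$ outside $Q^{1-\alpha/24}$ seeds. By Lemma~\ref{combine}, the full sum has norm
\[
\lesssim Y^{aJ}T_0^{1/2+\alpha}+Y^{a(J-1)}T_0^a\lesssim Y^{a(J-1)}T_0^a\lesssim(T/Y)^a\le T^{a-\alpha/(4J)} .
\]
Keep any $T$ of the $Y^JT_0$ matrices.
\end{proof}

\subsection{Shortening a tuple}

\begin{proposition}\label{reduce}
There are absolute constants $\alpha>0$ and $T_*$ such that the following holds. For $T_*\le T\le d$ one can construct square matrices $A_{ut}$, for $u\in[T']$ and $t\in[T]$, with $T'\le T^{1-\alpha}$. For every $T$-tuple $B$ of size at most $d$, the tuple $B'_u=\sum_tB_t\otimes A_{ut}$ satisfies
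\[
\|\Col(B')-\Col(B)\otimes I\|\le T^{-\alpha}\sigma(B)^2,\qquad
\|\Row(B')-\Row(B)\otimes I\|\le T^{-\alpha}\sigma(B)^2 .
\]
\end{proposition}

\begin{proof}
Put $J'=J(1/576)$. Since $J(\eta)$ grows only logarithmically in $1/\eta$, we can fix $\alpha\le1/16$ such that $J=J(\alpha/24)$ satisfies
\begin{equation}\label{choice}
(6J'+2)\alpha\le\frac1{16J}.
\end{equation}
We will obtain $T'\lesssim T^{1-2\alpha}$ and errors $\lesssim T^{-2\alpha}\sigma(B)^2$, which suffices for large $T_*$. By appending zero matrices and replacing $d$ with $4d$, we may assume that $T$ is a power of $4$.

\emph{Step 1: a short map with nearly orthonormal columns and small expansion.}
Let $R$ be the largest power of $4$ not exceeding $T^{1/(16J)}$, and put $m=T/R$. For each $w\in[R]^J$, form an $m\times T$ matrix $G_w$ from $R$ of the bases in (F1), using no basis twice. This is possible because $R^{J+1}\le m/2$. Note that $\|G_w\|=\sqrt R$.

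Take $\omega$ from Lemma~\ref{seeds} with length $T$, exponent $\alpha$ and size $d^3$. Take $U_w$ from Lemma~\ref{combine} with $Y=R$, $\eta=\alpha/24$, size $\max\{Q,md^3q\}$ and $a=\frac12+\alpha$, which is attainable by Lemma~\ref{cancel}. Define
\[
V_{ut}=R^{-J/2}\sum_wG_w(u,t)\,\omega_t[w]\otimes U_w,\qquad u\in[m],\ t\in[T].
\]
Expand $\sum_uV_{ut}^\top V_{ut'}$. It equals $R^{-J}$ times a sum of $R^{2J}$ orthogonal matrices, weighted by the inner products of column $t$ of $G_w$ with column $t'$ of $G_{w'}$. The terms with $(w,t)=(w',t')$ give $\mathbf 1[t=t']I$. All other weights have absolute value at most $m^{-1/2}$. Hence
\begin{equation}\label{K}
K_{tt'}:=\sum_uV_{ut}^\top V_{ut'}-\mathbf 1[t=t']I\quad\text{satisfies}\quad\|K_{tt'}\|\le R^Jm^{-1/2}\le T^{-3/8}.
\end{equation}
The same bound holds with $V_{ut}V_{ut'}^\top$.

Next, every tuple $\widetilde B$ of size at most $d^3$ satisfies
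\begin{equation}\label{worst}
\sigma\Big(\big(\textstyle\sum_t\widetilde B_t\otimes V_{ut}\big)_u\Big)\lesssim T^{2\alpha}\sigma(\widetilde B).
\end{equation}
To see this, normalize $\sigma(\widetilde B)=1$. Let $f_w(z)$ be the block column, or the block row, of the $m$ matrices $\sum_tG_w(u,t)\widetilde B_t\otimes\omega_t(z)$. Its norm is at most $\|G_w\|=\sqrt R$ for every $z$. By \eqref{lin} and a union bound, outside $Q^{1-\alpha/24}$ seeds all $m$ blocks have norm at most $C_0T^\alpha m^{-1/2}$, and then $\|f_w(z)\|\le C_0T^\alpha$. Lemma~\ref{combine} bounds the left side of \eqref{worst} by a constant times
\[
R^{-J/2}\big(R^{J(1/2+\alpha)}T^\alpha+R^{(J-1)(1/2+\alpha)}R^{1/2}\big)\le2R^{J\alpha}T^\alpha\le2T^{2\alpha}.
\]

\emph{Step 2: preserving $\Col$ and $\Row$ for most seeds.}
Normalize $\sigma(B)=1$, and let $D$ be the size of $V_{ut}$. Take a second list $\omega'$, with $Q'$ seeds, from Lemma~\ref{seeds} with length $T$, exponent $1/12$ and size $d^2D$. Its matrices have size $q'\le d$. Let $H$ be an orthogonal $T\times T$ matrix with entries $\pm T^{-1/2}$. For $z=(z_1,z_2)\in[Q']^2$, put
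\[
F_v=\sum_tH_{vt}B_t\otimes\omega'_t(z_1),\qquad
\widetilde B_v=F_v\otimes\omega'_v(z_2),\qquad
Z_u(z)=\sum_v\widetilde B_v\otimes V_{uv}.
\]
The tuple $\widetilde B$ has size at most $d^3$. By orthogonality, $\Col(\widetilde B)=\Col(B)\otimes I$ and $\Row(\widetilde B)=\Row(B)\otimes I$. Consider the error
\[
\Delta(z):=\Col(Z(z))-\Col(B)\otimes I=\sum_{v,v'}\widetilde B_v^\top\widetilde B_{v'}\otimes K_{vv'} .
\]
By \eqref{worst}, $\|\Delta(z)\|\lesssim T^{4\alpha}$ for every $z$.

The terms with $v=v'$ have a sum of norm at most $T^{-3/8}$, by \eqref{K} and the positivity of $\widetilde B_v^\top\widetilde B_v$. For most $z_1$, \eqref{lin} gives $\|F_v\|\lesssim T^{1/12-1/2}$ for all $v$. Fix such a $z_1$ and apply \eqref{quad} to $M_{vv'}=F_v^\top F_{v'}\otimes K_{vv'}$, which has size at most $d^2D$. For most $z_2$, the terms with $v\ne v'$ then have a sum of norm
\[
\lesssim T^{13/12}\cdot T^{1/6-1}\cdot T^{-3/8}=T^{-1/8}.
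\]
We have excluded $T+1$ events, each of probability at most $Q'^{-1/288}/(4T)$. So $\|\Delta(z)\|\lesssim T^{-1/8}$ outside a set $S$ of at most $(Q'^2)^{1-1/576}$ seeds.

\emph{Step 3: removing the seed.}
Apply Lemma~\ref{uncertainty} to the seed set $[Q']^2$, with $\eta=1/576$ and a power of four $Y\asymp T^{6\alpha}$. Using these projections, define
\[
B'_{(u,w)}=Y^{-J'/2}Z_u[w],\qquad u\in[m],\ w\in[Y]^{J'} .
\]
This has the form $\sum_tB_t\otimes A_{(u,w),t}$, where the matrices $A_{(u,w),t}$ do not depend on $B$. By \eqref{choice}, the new tuple has length $mY^{J'}\lesssim T^{1-2\alpha}$.

The error $\Col(B')-\Col(B)\otimes I$ is the average of $\Delta[w]$ over $w$. By Step 2,
\[
\pm\Delta[w]\preceq O(T^{-1/8})\,I+O(T^{4\alpha})\,I\otimes\sum_{z\in S}P_w(z).
\]
By (i) and (ii) of Lemma~\ref{uncertainty}, the average of $\sum_{z\in S}P_w(z)$ is at most $(2J'/Y)I$. So the error is $\lesssim T^{-1/8}+T^{-2\alpha}\lesssim T^{-2\alpha}$. The proof for $\Row$ is identical, using the transposed forms of \eqref{quad} and \eqref{K}.
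\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{rank}(a)]
Put $L=\max\{T_*,2^{1/\alpha^2},(4/\delta)^{1/\alpha}\}$ and $T_0=d_0=rN$. While $T_i>L$, apply Proposition~\ref{reduce} with $(T_i,d_i)$. Let $T_{i+1}$ be the new length, and let $d_{i+1}$ be $d_i$ times the size of the new matrices.

Each round multiplies $\log T_i$ by at most $1-\alpha$ and $\log d_i$ by at most a constant. So there are $O(\log\log2N)$ rounds, and all sizes and running times are at most $2^{(\log2N)^{O(1)}}$. The composition of the rounds is a map
\[
B\mapsto B',\qquad B'_u=\sum_{i\le r,\ j\le N}B_{ij}\otimes A_{u,ij},
\]
with at most $L$ outputs and with square matrices $A_{u,ij}$ of size $D\le b_0$.

Since $T_i^{\alpha^2}\ge2$ in every round, the numbers $T_i^{-\alpha}$ at least double from one round to the next. Their sum is at most $2L^{-\alpha}\le\delta/2$. If $\sigma(B)=1$, induction shows that $\sigma^2$ stays below $2$ and that $\|\Col(B')-\Col(B)\otimes I\|\le\delta$.

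Let $\mathbf e_i$ denote standard basis vectors, and let $A^\circ$ be the block column of the $rD\times ND$ matrices
\[
A^\circ_u=r^{-1/2}\sum_{i,j}\mathbf e_i\mathbf e_j^\top\otimes A_{u,ij}.
\]
Let $V\in\R^{N\times r}$ have orthonormal columns spanning an arbitrary subspace $E$. The tuple $B_{ij}=r^{-1/2}\mathbf e_i\mathbf e_j^\top V$ has $\Col(B)=\Row(B)=I_r$, and $B'_u=A^\circ_u(V\otimes I_D)$. Therefore
\[
\big\|(V\otimes I_D)^\top A^{\circ\top}A^\circ(V\otimes I_D)-I\big\|\le\delta .
\]
For $b\ge D$, pad the input with zero columns and apply $A^\circ\otimes I_{\lceil b/D\rceil}$. This matrix has at most $2Lrb\le\delta^{-C}rb$ rows.
\end{proof}

For part (b), we spend almost all rows on a list of nearly square matrices. The few seeds on which the list fails account for a small subspace, and part (a) handles that subspace with few extra rows.

\begin{proof}[Proof of Theorem~\ref{rank}(b)]
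We obtain $(1+O(\gamma))rb$ rows and then rescale $\gamma$. Apply part (a) with $\delta=1/2$ and a block length $D_1$. This gives $A_1$ with $N_1\le C_2r_1$ rows, where $r_1=rD_1$ and $C_2$ is absolute. We choose $D_1$ so that $r_1$ is large in terms of $\gamma$. The image $E_1=A_1(E\otimes\R^{D_1})$ is an $r_1$-dimensional subspace of $\R^{N_1}$. Let $V$ have orthonormal columns spanning it.

\emph{A list of nearly square matrices.} Put $m=\lceil(1+\gamma)r_1\rceil$, $q=\lceil\log^2r_1\rceil$ and $C_3=2\lceil2+\sqrt{C_2}\rceil$. For an $m\times N_1$ matrix $G$, define
\[
\varphi(G)=\tr\Big(\frac{I-V^\top G^\top GV/4}{1-\gamma^2/1024}\Big)^{2q}+\tr\big(G^\top G/C_3^2\big)^{2q}\ge0 .
\]
If $\varphi(G)<1$, then $s_{\min}(GV)\ge\gamma/16$ and $\|G\|\le C_3$. The polynomial $\varphi$ has degree $4q$, and the absolute values of its coefficients sum to $r_1^{O(q)}$.

Let $G$ have independent $\mathcal N(0,1/m)$ entries. We have $1-(1+\gamma)^{-1/2}\ge\gamma/4$. So by (F3), outside an event of probability $3\exp(-m\gamma^2/128)$, the singular values of $GV$ lie in $[\gamma/8,2]$ and $\|G\|\le C_3/2$. In that case $\varphi(G)\le2N_1(1-\gamma^2/512)^{2q}$. Also $\E\varphi^2\le r_1^{O(q)}$. The Cauchy--Schwarz inequality now gives $\E\varphi\le\gamma/2$ for large $r_1$, uniformly in $V$.

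Replace each entry by one of $r_1^{O(q)}$ equally likely rounded Gaussian quantiles, and make the entries $4q$-wise independent by (F4). With enough quantiles, this changes $\E\varphi$ by at most $\gamma/2$. We obtain a list $G_1,\dots,G_Q$ that does not depend on $V$, with $Q=r_1^{O(q^2)}$. Replace by zero every $G_z$ of norm greater than $C_3$. By Markov's inequality, $s_{\min}(G_zV)\ge\gamma/16$ outside a set $S$ of at most $\gamma Q$ seeds.

\emph{Repairing the bad seeds.} Apply part (a) with $\delta=1/2$, dimension $N_1Q$, rank $r_2=\lceil\gamma r_1Q\rceil$ and a block length $D_2$. This gives $A_2$ with at most $C_2r_2D_2$ rows. Splitting $\R^{N_1Q}$ into $O(1/\gamma)$ coordinate subspaces of dimension at most $r_2$ shows that $\|A_2\|\lesssim\gamma^{-1/2}$.

Let $\mathbf G=\big(\bigoplus_zG_z\big)\otimes I_{D_2}$, and let $A_3$ be the block column of $\mathbf G$ and $\sqrt\gamma\,A_2$. Then $\|A_3\|=O(1)$. Write $v\in E_1\otimes\R^Q\otimes\R^{D_2}$ as $v'+v''$, where $v''$ is the part on the seeds in $S$. Since $\mathbf G$ is block diagonal,
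\[
\|v'\|\le(16/\gamma)\|\mathbf Gv\|.
\]
Since $E_1\otimes\R^S$ has dimension at most $r_2$,
\[
\|v''\|\le\sqrt2\,\|A_2v''\|\lesssim\|A_2v\|+\gamma^{-1/2}\|v'\| .
\]
Together these give $\|v\|\lesssim\gamma^{-3/2}\|A_3v\|$.

Put $D=D_1QD_2$. After scaling by a constant, $A_3(A_1\otimes I_{QD_2})$ satisfies the required bounds on every $E\otimes\R^D$. It has at most $mQD_2+C_2r_2D_2=(1+O(\gamma))rD$ rows. Both $D$ and the running time are at most $O_\gamma(1)\cdot2^{(\log2N)^{O(1)}}$. For $b\ge D/\gamma$, padding and tensoring as in part (a) cost a further factor $1+\gamma$ in the number of rows. Enlarging $C$ completes the proof.
\end{proof}

\end{document}
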